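# Learning Subsequential Functions with a Known Structure: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Jardine, Chandlee, Eyraud and Heinz that their algorithm SOSFIA identifies, from positive examples and in linear time and data, the subsequential functions that share a fixed, known, trimmed transducer structure. Two examples per transition suffice. Correctness follows from one identity, and the data bound from deleting cycles. The printed statement needs two repairs, both forced by a three-state example: onwardness must be defined on paths, and the initial transition must be allowed a nonempty output. Neither repair removes a function from the class that is learned.

**Keywords:** subsequential transducers, longest common prefix, characteristic samples

## 1. Introduction

Work on learning string transductions owes much to OSTIA [Oncina et al., 1993], which identifies total subsequential functions in cubic time. Jardine et al. [2014] considered a learner that already knows the states and transitions of the target and has to find only the outputs. Their main result (Theorem 19, with Lemmas 16–18) is that the Structured Onward Subsequential Function Inference Algorithm (SOSFIA) does so exactly, for partial as well as total functions, in polynomial and indeed linear time and data.

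The original proof, the only one we know, works with the outputs of single transitions. It specifies a sample by a four-part condition that follows chains of non-branching states. It then distinguishes cases according to whether a transition leaves a branching state, leaves the initial state, or enters the final state.

We work with the outputs of whole paths to the final state. In an onward transducer, each noninitial state has two such paths whose outputs share no first letter. Append these after each transition, and the common prefixes that the learner computes are exactly what the target has written so far.

This has three advantages. First, the chains disappear, and one identity covers all transitions. Second, the bounds are explicit: for a target τ with d transitions, the sample has at most 2d pairs and size at most 6d|τ|. For a fixed structure, the running time is linear in the sample, without the additional factor for the longest output in the original Lemma 17. Third, the proof shows that SOSFIA's special rule for non-branching states can be dropped. Jardine et al. suggest this in their footnote 2, but expected it to make the proof harder.

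Read literally, the original theorem is false. Its definition of onwardness admits two transducers with the same structure and function, and no learner can converge to both (§6). Its pseudocode also erases the output of the initial transition (§7). We repair both points and prove the theorem for every trimmed structure and every function in the original class.

Several ingredients are not new. The algorithm, and the plan of supplying two diverging examples after a transition, are due to Jardine et al. A similar computation of outputs appears in Chandlee et al. [2015]. The path form of onwardness and the construction in §4 are standard in transducer minimization [Béal and Carton, 2000; Choffrut, 2003]. That two strings suffice to witness a longest common prefix is folklore. Luttenberger et al. [2018] shorten such witnesses for context-free languages, and our cycle deletion is an elementary finite-state counterpart. Everything we use is proved below.

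§2 and §3 fix notation, and §4 constructs onward transducers. §5, §6 and §7 describe the paradigm, the target classes and the algorithm. The proof is in §8. §9 works through an example, and §10 concludes.

## 2. Preliminaries

Let Σ and Δ be finite input and output alphabets, and let λ be the empty string. If w = uv, we write u⁻¹w for v. The longest common prefix of a set Y of strings is lcp(Y), with lcp(∅) = λ. Two facts about a nonempty set Y are immediate.

- **(P1)** lcp(uY) = u·lcp(Y) for every string u.
- **(P2)** lcp(Y) = λ iff Y contains λ or two strings with different first letters.

## 3. Representations of Subsequential Functions

### 3.1. Delimited Transducers

Inputs are strings of ⋊Σ\*⋉, where ⋊ and ⋉ are delimiters not in Σ.

**Definition 1** A *delimited subsequential finite-state transducer* (DSFST) is a tuple τ = ⟨Q, q₀, q_f, Σ, Δ, δ⟩ with a finite state set Q, distinct initial and final states q₀ and q_f, and transitions δ ⊆ Q × (Σ ∪ {⋊, ⋉}) × Δ\* × Q, such that:

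1. no transition enters q₀ or leaves q_f;
2. a transition reads ⋊ iff it leaves q₀, and reads ⋉ iff it enters q_f;
3. no two transitions leave the same state and read the same symbol.

The input and output of a path are the concatenations of those of its transitions. The function computed by τ maps the input of each path from q₀ to q_f to the output of that path. The size |τ| is |Q| plus the total length of the transition outputs, and card(δ) is the number of transitions.

As in Jardine et al., all transducers are *trimmed*: every state lies on a path from q₀ to q_f. (We ignore the transducer with no transitions, where there is nothing to learn.)

### 3.2. Onward Transducers

A *completion* of a state q is a path from q to q_f. Every state has one, and the only completion of q_f is the empty path.

**Definition 2** A DSFST is *onward* if, for every state q ≠ q₀, the outputs of the completions of q have lcp λ.

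Jardine et al. require only that the outputs of the transitions leaving q have lcp λ. We call this weaker property *local onwardness*.

## 4. Deriving an Onward Transducer

**Theorem 3** *Every trimmed DSFST can be made onward by changing only its transition outputs, without changing its function.*

**Proof** Let p(q₀) = λ. For q ≠ q₀, let p(q) be the lcp of the outputs of the completions of q, so that p(q_f) = λ.

Consider a transition (q, σ, u, r). The string p(q) is a prefix of uy for every output y of a completion of r. By (P1) it is a prefix of u·p(r). Replace u by the string u′ with p(q)u′ = u·p(r).

Chaining these equations along a completion of q, with old output y and new output y′, gives p(q)y′ = y. For q = q₀, this says that the function is unchanged. For q ≠ q₀, it says that exactly the lcp has been removed from the outputs of the completions, so their new lcp is λ. ∎

## 5. Learning Paradigm

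The setting is identification with polynomial time and data [de la Higuera, 1997], in the strong form used by Jardine et al. A *sample* for a function t is a finite set S of pairs (x, t(x)). Its size |S| is the total length of its inputs and outputs. A *learner* maps samples to DSFSTs.

**Definition 4 (Strong characteristic sample)** Let τ compute t. A sample CS for t is a *strong characteristic sample* of τ for a learner if the learner returns τ on every sample for t that contains CS.

**Definition 5 (Strong identification)** Let R be a class of DSFSTs and T the class of functions they compute. A learner *strongly identifies T, represented by R, in polynomial time and data* if:

1. on every sample S for a function in T, it returns a hypothesis in time polynomial in |S|;
2. every τ ∈ R has a strong characteristic sample of size polynomial in |τ|.

Jardine et al. also take hypotheses on insufficient data to lie in R. Remark 12 deals with this point.

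Two distinct transducers for the same function cannot both have strong characteristic samples for one learner. On the union of the two samples, the learner would have to return both.

## 6. Target Classes

**Definition 6** An *output-empty transducer* τ_□ is a trimmed DSFST with a blank □ in place of each output. A *filling* of τ_□ replaces each blank by a string of Δ\*. The class T(τ_□) consists of the functions computed by the fillings of τ_□.

This class contains that of Jardine et al., who admit only locally onward fillings. By Theorem 3, the onward fillings represent all of it, and we take them as R.

The locally onward fillings cannot serve as R.

**Example 7** Take the structure with transitions

(q₀, ⋊, □, q), (q, a, □, q), (q, ⋉, □, q_f).

The fillings (b, λ, λ) and (λ, λ, b) are both locally onward, and both compute the constant function b. By §5, no learner has strong characteristic samples for both. Only the first is onward.

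The original proof of Lemma 16 passes over this situation. It infers that two paths have no common output prefix because their first transitions have none, which can fail when one of those transitions outputs λ.

## 7. The Inference Algorithm

The *common output* of a nonempty input prefix w in a sample S is

c_S(w) = lcp{ y : (x, y) ∈ S and w is a prefix of x }.

We set c_S(λ) = λ. SOSFIA labels each transition with the increase in common output across it.

> **Algorithm 1: SOSFIA** [Jardine et al., 2014]
>
> **Data:** an output-empty transducer τ_□ and a sample S.
>
> 1. Search τ_□ breadth-first from q₀, taking symbols in lexicographic order. Give q₀ the access string λ. When a state r is first reached, by a transition from q reading σ, give it the access string w_r = w_qσ.
> 2. Fill each transition (q, σ, □, r) as follows:
>    - (a) if q ≠ q₀ and no other transition leaves q, write λ;
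>    - (b) otherwise, write c_S(w_q)⁻¹c_S(w_qσ).
> 3. Return the filling.

The quotient in (b) is defined whenever some input in S begins with w_qσ. If none does, we write λ.

The printed pseudocode omits the condition q ≠ q₀ in (a). It would therefore return (λ, λ, λ), which computes the wrong function, on every sufficiently large sample in Example 7. The condition is evidently intended, since Definition 15 of Jardine et al. has a clause, matching (b), that can apply only to the initial transition.

## 8. The Learning Result

Fix τ_□ and an onward filling τ with transitions δ and function t. Call two completions of a state, possibly equal, *witnesses* if their outputs have lcp λ. By onwardness and (P2), every state r ≠ q₀ has witnesses. Choose a pair for each such state, and let

CS = { (w_qσz, t(w_qσz)) : (q, σ, u, r) ∈ δ and z is the input of a chosen witness of r }.

This sample has at most 2·card(δ) pairs.

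**Lemma 8 (Characteristic Sample)** *For any choice of witnesses, CS is a strong characteristic sample of τ for SOSFIA, with or without rule (a).*

**Proof** Let S ⊇ CS be a sample for t. Write out(w) for the output of the path of τ that starts at q₀ and reads w. We claim that for every transition (q, σ, u, r),

c_S(w_qσ) = out(w_qσ).  (1)

By determinism, each pair of S whose input begins with w_qσ has an output of the form out(w_qσ)·y. The outputs of the two witnesses of r occur among these strings y. So the strings y have lcp λ, and (P1) gives (1).

Each access string is either λ or itself of the form covered by (1), so c_S(w_q) = out(w_q) as well. Rule (b), applied to any transition, therefore writes out(w_q)⁻¹out(w_qσ) = u.

Where rule (a) applies, u is a prefix of the output of every completion of q. Onwardness gives u = λ, so this rule also writes u. ∎

**Lemma 9 (Time Complexity)** *Step 1 of SOSFIA does not depend on S, and the remaining steps take time O(card(δ)·(|S| + 1)).*

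**Proof** To compute c_S(w), scan S once, keeping the lcp of the relevant outputs seen so far. A pair (x, y) costs O(|x| + |y|): test whether x begins with w and, if so, compare y with the current lcp. Each transition needs at most two scans and one quotient of strings of length at most |S|. ∎

**Lemma 10 (Data Complexity)** *The witnesses can be chosen so that |CS| ≤ 6·card(δ)·|τ′| for every filling τ′ that computes t.*

**Proof** Call a path *direct* if no two of its steps leave the same state. A direct path reads at most |Q| symbols and repeats no transition. Its input and output in τ′ therefore have total length at most |τ′|. A cycle-free path is direct, and stays direct when one transition is appended. In particular, the path reading w_qσ is direct, since w_q follows the search tree.

Whether two completions are witnesses depends only on the first letter, if any, of each output in τ. If a witness has empty output, delete its cycles. Otherwise write it as πeπ′, where e is its first transition with nonempty output, and delete the cycles within π and within π′. In both cases the first letter, or its absence, is preserved, and the new witness consists of at most two direct paths.

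Each pair of CS is now the input and output in τ′ of a concatenation of at most three direct paths. Its size is thus at most 3|τ′|, and there are at most 2·card(δ) pairs. ∎

**Theorem 11** *For every trimmed output-empty transducer τ_□, SOSFIA (Algorithm 1) strongly identifies T(τ_□), represented by the onward fillings of Definition 2, in linear time and data.*

*More precisely, let τ′ be any filling, onward or not, and let t be its function. Exactly one onward filling τ computes t. It has a strong characteristic sample with at most 2·card(δ) pairs and size at most 6·card(δ)·|τ′|.*

**Proof** Theorem 3 provides τ. Lemmas 8 and 10 provide its sample. Lemma 8 applies to every onward filling, so τ is unique by the last observation of §5. Lemma 9 bounds the time. Both bounds are linear because τ_□ is fixed. ∎

**Remark 12 (Insufficient data)** On every sample the hypothesis is locally onward, so it lies in the hypothesis class of Jardine et al. To see this, take q ≠ q₀, q_f. If some transition leaving q receives λ, there is nothing to check. Otherwise all of them receive the quotient in (b), and c_S(w_q) is the lcp of the strings c_S(w_qσ), so the quotients have lcp λ.

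If every hypothesis is required to be onward in the sense of Definition 2, test this at the end and return the all-λ filling when the test fails. By the cycle deletion in Lemma 10, the test needs only the first output letters of completions made of at most two direct paths. It takes constant time for fixed τ_□ and never rejects the target.

## 9. Demonstration

We illustrate the sample on a reduced version of the final devoicing example of Jardine et al. Inputs are over {D, V}, and a word-final D becomes T. The initial transition outputs λ and enters state 1. The other transitions are given below as output and next state.

| State | Access string | on D | on V | on ⋉ |
|---|---|---|---|---|
| 1 | ⋊ | λ, 2 | V, 1 | λ, q_f |
| 2 | ⋊D | D, 2 | DV, 1 | T, q_f |

At state 1, the completion reading ⋉ has empty output and serves as both witnesses. At state 2, the completions reading ⋉ and V⋉ are witnesses, with outputs T and DV. With delimiters omitted, the sample is

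CS = { (λ, λ), (V, V), (D, T), (DV, DV), (DD, DT), (DDV, DDV) }.

On any sample S ⊇ CS for this function, c_S(⋊D) = λ and c_S(⋊DD) = D. The loop at state 2 therefore receives D, as it should.

## 10. Conclusion

Once onwardness is stated for paths, the correctness of SOSFIA on a known trimmed structure comes down to identity (1): two witnesses after each transition make the common output in the sample equal to the output of the target. A witness has to keep only its first output letter, so deleting cycles makes the sample linear in the size of the target. The argument uses nothing about the search except that it yields a spanning tree, and it holds with or without the rule for non-branching states.
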